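# Concept Bottleneck Models That Corrections Cannot Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who corrects a model wants an assurance: if the model was right before she told it something true, will it still be right afterwards? Concept bottleneck models are built to accept such corrections, but they offer no such assurance. We ask which of them could. For class-level concepts, we impose two requirements on the map from concepts to labels: it never contradicts a corrected concept, and a correct intervention never spoils a correct prediction. Under an explicit condition on the class-concept table, which almost all large tables satisfy, the only continuous maps meeting both requirements are naive Bayes product rules with each concept recalibrated separately. This makes the trade-off between accuracy and intervention precise. With $n$ classes and a random table, about $n$ perfectly predicted concepts suffice to match the Bayes classifier. Doing so under both requirements takes $(1+o(1))\,n^2/2$ concepts, and this threshold is sharp.

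## 1. Introduction

Imagine a birder checking a model that has correctly identified a black tern. The model gives probability 0.7 to "black wing". She can see that the wing is black, so she sets this value to 1, and the model changes its answer to crow. She has made the prediction worse by supplying a true fact.

Concept bottleneck models (Koh et al., 2020) invite this kind of interaction. They predict concepts from the input and then predict the label from the concepts, so a user can overwrite a concept and rerun the second stage. We call that second stage the *head*. Koh et al. found that interventions usually help, but can also raise the error. They also found that the models that do best after intervention are not those that do best before it.

We ask what a head must look like if correct interventions are never to hurt it. We work in the setting of their bird identification task, where each class has one fixed vector of binary concepts. A head is *obedient* if it never predicts a class that the corrections have ruled out. It is *safe* if a correct intervention never turns a right answer into a wrong one.

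One restriction is easy to see. The choice between tern and crow cannot depend on wing color, because correcting that concept is the same action whichever of the two is the true class. This seems to leave the head free to combine, in any way it likes, the concepts on which the two birds *differ*. We show that the presence of the other classes removes this freedom too.

**Contributions.** We answer three questions.

*Which heads are obedient and safe?* On a rich class-concept table, exactly those that multiply one factor per concept with one weight per class (Theorem 1). Up to recalibration, this is the direct attribute prediction rule of Lampert et al. (2009). The head may be any continuous function. A random table with the dimensions used by Koh et al. is rich with probability above 0.97 (Proposition 1).

*Do the other heads fail only at ties?* No. Under a natural condition on how ties respond to evidence, every other obedient head is harmed on an open set of concept predictions (Theorem 2).

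*What does safety cost?* On random tables, it raises the number of concepts needed for Bayes-optimal prediction from about $n$ to $\binom n2\pm O(n\log n)$ (Theorem 3).

## 2. Related work

**Harmful interventions.** Koh et al. (2020) and Shin et al. (2023) report intervention procedures that increase task error. The closest work on our question is that of Verghese et al. (2026). They prove that harm can be arbitrarily large in models with a residual channel, and they propose a training penalty on per-example increases in loss. Safety asks that such a penalty, taken with the 0–1 loss, vanish identically. Their work shows that harm occurs and can be reduced, whereas we determine the obedient heads for which it never occurs.

**Additive heads.** Lampert et al. (2009) classify by multiplying attribute probabilities. Zhang et al. (2025) use the $\ell_1$ distance to learned class prototypes. In these works the additive form is a design choice, and here it is a conclusion.

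**Output codes.** A class-concept table is an output code, and a head is a decoder. Given exact probabilities, $\ell_1$ decoding is Bayes-optimal precisely for equidistant codes (James & Hastie, 1998). Kumoi (2026) shows that the plain product decoder ranks all classes correctly precisely for codes invariant under all permutations of the classes. Both results concern one fixed decoder. Our lower bound covers every obedient safe decoder at once, and it requires only the top class to be right. For unrestricted decoders, the need for $n-1$ dimensions is familiar (Ramaswamy & Agarwal, 2016).

**Social choice and separability.** Safety resembles monotonicity together with non-bossiness in mechanism design. Mishra & Quadir (2014) characterize such rules for auctions of one object, which corresponds to a one-hot table. Nehring & Pivato (2019) axiomatize additive rules for judgment aggregation from a different starting point, supermajority efficiency. That overlapping separable sets force additivity is the idea of Debreu (1960) and Gorman (1968), and Appendix A.2 proves the version we need. Our new steps are to obtain separability from interventions and to join the representations for all pairs of classes into one.

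## 3. Setup

There are $n$ classes and $k$ concepts. Class $y$ has concept vector $c(y)\in\{0,1\}^k$, and these vectors are the rows of the *table*. The first stage of the model outputs concept probabilities $z\in[0,1]^k$. When the true class is $y$, *correcting* concept $j$ replaces $z_j$ by $c_j(y)$.

A class $y$ is *compatible* with $z$ if $z_j=c_j(y)$ whenever $z_j\in\{0,1\}$. Let $Z$ be the set of vectors that have a compatible class. These are the vectors obtainable from $(0,1)^k$ by corrections.

A *head* is a continuous map $s:[0,1]^k\to\mathbb R^n$ of class scores. Its top classes are $A(z)=\arg\max_y s_y(z)$. Two heads are *equivalent* if they have the same $A(z)$ for all $z\in Z$. We study two properties.

1. A head is **obedient** if, for every $z\in Z$, every class in $A(z)$ is compatible with $z$.
2. A head is **safe** if, whenever $y\in A(z)$ is compatible with $z$ and $z'$ is obtained by setting one coordinate $z_j$ to $c_j(y)$, we have
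$$y\in A(z')\subseteq A(z).$$

Safety says that the true class stays on top and no new class joins it. Equivalently, for every fixed priority order used to break ties, a correction never turns a right answer into a wrong one. Thus accuracy cannot fall as corrections accumulate, whatever the concept predictor, test distribution or order of intervention.

**Product heads.** A *product head* has scores
$$s_y(z)=\pi_y\prod_{j:\,c_j(y)=1}\rho_j(z_j)\prod_{j:\,c_j(y)=0}\bigl(1-\rho_j(z_j)\bigr).$$
Here $\pi_y>0$, and each $\rho_j:[0,1]\to[0,1]$ is continuous, fixes $0$ and $1$, and maps $(0,1)$ into $(0,1)$. The *plain* product head has $\pi_y=1$ and $\rho_j(t)=t$.

## 4. Characterizing safe heads

### 4.1. Rich tables

Since it is the other classes that constrain the choice between two given ones, the table must be varied enough.

The *span* of a set $T$ of classes consists of the classes that agree with $T$ on every concept on which $T$ is unanimous. A class $w\notin\{a,b\}$ is a *witness* for the pair $\{a,b\}$ if $\{a,b,w\}$ is its own span. Let $D_{ab}=\{j:c_j(a)\ne c_j(b)\}$. The *split* of a witness $w$ is the subset $\{j\in D_{ab}:c_j(w)=c_j(b)\}$. Two subsets of $D_{ab}$ *cross* if they cut it into four nonempty parts.

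A table with $n\ge4$ is **rich** if the following hold.

* **(R1)** For all distinct $a,b,w$, at least two concepts *single out* $a$, meaning that $c_j(a)\ne c_j(b)=c_j(w)$.
* **(R2)** Every pair $\{a,b\}$ has a sequence of at least two witnesses such that each split after the first crosses an earlier one, and any two concepts in $D_{ab}$ are separated by one of these splits.
* **(R3)** For any three classes, some class outside their span is a witness for all three of their pairs.

These conditions can be checked in polynomial time. They are also typical. Throughout, a *random table* has independent uniform entries.

**Proposition 1 (Random tables are rich).** *For $n\ge80$, a random table fails to be rich with probability at most*
$$8n^4(25/32)^k+13n^3(13/16)^k+n^3k^2\bigl((3/4)^k+e^{-n/5}\bigr).$$
*This is below $0.03$ for $n=200$ and $k=112$. It tends to $0$ as $n\to\infty$ with $17\ln n\le k\le e^{n/11}$.*

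The proof is in Appendix C.

### 4.2. Obedient safe heads are product heads

**Theorem 1 (Characterization).** *On a rich table, a head is obedient and safe if and only if it is equivalent to a product head.*

So a deep network that meets both requirements makes the same decisions as a naive Bayes rule. It cannot use an interaction between two concepts, and it cannot rely on a concept more for one class than for another.

The proof (Appendix A) has three steps. First, correcting the concepts shared by two classes leaves a contest between just those two, and safety makes these contests transitive on a pair and its witness. Second, transitivity forces each contest to depend on only one number from each side of the witness's split. Many crossing splits then force it to be additive. Finally, the additive formulas for different pairs must agree.

Neither obedience nor the condition on the table can simply be dropped. Appendix E gives a safe head on a rich table that classifies every true concept vector correctly but has no additive form. It also shows that duplicating a single concept creates obedient safe heads that are not product heads.

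### 4.3. Harm away from ties

Safety constrains ties, so one might worry that the heads excluded by Theorem 1 fail only on a null set. Call an obedient head *responsive* if, whenever $z\in Z$, $a,b\in A(z)$ and $j\in D_{ab}$, every sufficiently small move of $z_j$ toward $c_j(a)$ makes $s_a>s_b$. That is, more evidence for a black wing breaks a tie in favor of the black-winged bird.

Such heads are plentiful. For example, multiply the plain product scores by $e^{r_y(z)}$, for any smooth functions with $|\partial_jr_y|<2$. The result is responsive because the logit function has slope at least $4$.

**Theorem 2 (Harm on an open set).** *On a rich table, every obedient responsive head satisfies one of the following.*

1. *There is a product head, with top classes $\bar A$, such that $A(z)=\{y\}$ if and only if $\bar A(z)=\{y\}$, for all $z\in Z$ and all $y$.*
2. *There are a class $y$, a set of concepts $J$ and a nonempty open set $U\subseteq(0,1)^k$ such that, for every $z\in U$, class $y$ is the unique top class at $z$ but is not a top class once the concepts in $J$ are corrected to $c(y)$.*

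The proof is in Appendix B.

## 5. The accuracy of safe heads

To isolate the cost of safety, we give the model a perfect first stage. If the class posterior of an input is $p$, the exact concept probabilities are $\mu(p)=\sum_yp_y\,c(y)\in Z$. A head is *Bayes-optimal* if $A(\mu(p))\subseteq\arg\max_yp_y$ for every $p$. Such a head matches the best end-to-end classifier before any intervention.

**Theorem 3 (Number of concepts needed).** *For a random table, each of the following holds with probability tending to $1$ as $n\to\infty$.*

1. *If $k\ge n+\ln n$, some obedient head is Bayes-optimal. If $k<n-1$, no head is.*
2. *If $k\le\binom n2-25\,n\ln n$, no obedient safe head is Bayes-optimal.*
3. *If $k\ge\binom n2+n\ln n$, some obedient safe head is Bayes-optimal.*

Between the two thresholds, the concept probabilities determine the whole posterior, yet no obedient head can use them optimally and remain safe. A trade-off between accuracy and intervention therefore persists with unlimited data and exact concept probabilities, however the head is trained.

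The theorem concerns exact optimality, and the loss itself can be small. For $\omega\in\mathbb R^k$, let $d_\omega(a,b)=\sum_j\omega_j|c_j(a)-c_j(b)|$.

**Proposition 2 (Near-optimal safe heads).** *On any table, suppose that $0<d_-\le d_\omega(a,b)\le d_+$ for all $a\neq b$. Then there is a product head such that, for every $p$ and every $\hat y\in A(\mu(p))$,*
$$1-p_{\hat y}\le\frac{d_+}{d_-}\Bigl(1-\max_yp_y\Bigr).$$

This adapts the equidistance argument of James & Hastie (1998) to obedient heads. For unit weights and a random table with $k/\ln n\to\infty$, Hoeffding's inequality gives $d_+/d_-=1+O(\sqrt{\ln n/k})$ with high probability. Both results are proved in Appendix D.

## 6. Discussion

On rich tables, obedience and safety leave a model developer with one calibration curve per concept and one weight per class. These can be fitted to any objective without endangering either guarantee. Additional capacity in the head can change its decisions only by giving up one of the two.

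We close with the limits of these results.

**Ordinary linear heads.** Trained linear heads are generally not obedient, so Theorem 1 does not classify them. Safety alone is still restrictive. If two classes tie on top at a point of $(0,1)^k$ and share concept $j$, they must still tie after $j$ is corrected. Their weights on $j$ must therefore be equal, which standard training does not enforce.

**Side channels.** Our heads see only the current concept vector. A model that retains a ranking of the classes computed from the input, and deletes the classes that corrections rule out, is obedient and safe at no cost in accuracy. Its prediction, however, is no longer determined by the concepts shown to the user. For continuous heads with a side channel, Theorem 1 applies to each value of that channel separately.

**Real tables.** We have not checked richness for the actual bird table, and (R1) fails when two species differ in very few concepts. A classification for arbitrary tables remains open. So do the cases of hard concepts, instance-level concepts, and corrections made only to whole groups of concepts.

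**Approximate safety.** Theorem 2 gives a set of positive measure but no bound on its size. Must a head that is rarely harmed be close to a product head?

## A. Proof of the characterization

We first study contests between two classes, then show that each is additive, and finally combine them. Throughout, the table is rich and the head is obedient. Write $X_S=(0,1)^S$.

### A.1. Pairwise comparisons

For a set $T$ of classes, let $z^T$ be $z$ with every concept on which $T$ is unanimous set to its common value. For $z\in(0,1)^k$, the classes compatible with $z^T$ form the span of $T$. By (R1), every pair is its own span. Define
$$\sigma_{ab}(z)=\operatorname{sign}\bigl(s_a(z^{\{a,b\}})-s_b(z^{\{a,b\}})\bigr),$$
which depends only on the coordinates in $D_{ab}$. Obedience and continuity give:

> (∗) If $j\in D_{ab}$ and the other coordinates are fixed in $(0,1)$, then $\sigma_{ab}=1$ for $z_j$ near $c_j(a)$, and $\sigma_{ab}=-1$ for $z_j$ near $c_j(b)$.

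The sets $\{\sigma_{ab}=1\}$ and $\{\sigma_{ab}=-1\}$ are open. So every axis-parallel line in $X_{D_{ab}}$ contains a zero of $\sigma_{ab}$. We refer to choosing such a zero as *solving*.

At a given $z$, write $a\succeq b$, $a\succ b$ and $a\sim b$ when $\sigma_{ab}(z)$ is nonnegative, positive and zero, respectively.

**Lemma 1 (Transitivity).** *If the head is safe and a triple $T$ is its own span, then $\succeq$ is transitive on $T$ at every $z\in(0,1)^k$.*

*Proof.* Obedience gives $A(z^T)\subseteq T$. Let $a\in A(z^T)$ and $b\in T\setminus\{a\}$. The vector $z^{\{a,b\}}$ arises from $z^T$ by corrections to $c(a)$, so $a\in A(z^{\{a,b\}})\subseteq A(z^T)$. Hence the members of $A(z^T)$ tie with each other and strictly beat the rest of $T$. The rest has at most two members, so $\succeq$ is transitive. ∎

Lemmas 2–8 use safety only through the conclusion of Lemma 1.

### A.2. Each comparison is additive

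Fix $a,b$ and write $\sigma=\sigma_{ab}$ and $D=D_{ab}$. Say that $\sigma$ is *additive* over a partition of $D$ into at least two blocks if
$$\sigma(z)=\operatorname{sign}\sum_Bu_B(z_B),$$
where each $u_B:X_B\to\mathbb R$ is continuous and onto. Call $S\subseteq D$ *separable* if $\sigma$ is additive over $\{S,D\setminus S\}$, or if $S$ is $\emptyset$ or $D$. Any union of blocks of an additive partition is separable. We use two further facts.

**(F1)** Each $u_B$ maps every axis-parallel line onto $\mathbb R$. To attain the value $\alpha$, make the other terms sum to $-\alpha$ and solve along the line.

**(F2)** Let $\emptyset\neq S\subsetneq D$, and let $\theta:X_S\to\mathbb R$ be continuous and onto. If $\sigma(x,r)=\operatorname{sign}(\theta(x)-\theta(x'))$ whenever $\sigma(x',r)=0$, then $S$ is separable.

To see (F2), put $v(r)=-\theta(x')$ for a zero $x'$ of $\sigma(\cdot,r)$, so that $\sigma=\operatorname{sign}(\theta+v)$. The sets $\{v>-\theta(x)\}$ and $\{v<-\theta(x)\}$ are open for every $x$, so $v$ is continuous. Solving in $r$ shows that $v$ is onto.

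**Lemma 2 (Witnesses).** *The split of any witness $w$ is separable.*

*Proof.* Let $x,r,t$ denote the coordinates that single out $a,b,w$, respectively, within this triple. Then $\sigma_{ab}$ depends on $(x,r)$, $\sigma_{aw}$ on $(x,t)$, and $\sigma_{bw}$ on $(r,t)$. We may therefore write $x\succeq r$ for $a\succeq b$, and similarly for the other pairs. We claim that
$$x\succeq r\succeq x'\succeq r'\succeq x\quad\Longrightarrow\quad\text{all four comparisons are ties.}\tag{1}$$
Solve for $t$ with $t\sim x$. Four applications of Lemma 1 give $t\succeq r$, $t\succeq x'$, $t\succeq r'$ and $t\succeq x$. If any comparison in (1) were strict, this would end in $t\succ x$, a contradiction.

Define a preorder by $x\sqsupseteq x'$ if $\sigma(x,\cdot)\ge\sigma(x',\cdot)$ pointwise. Fix $x'$ and any $r$ with $\sigma(x',r)=0$. If $\sigma(x,r)\ge0$ then $x\sqsupseteq x'$, since an $r'$ with $\sigma(x,r')<\sigma(x',r')$ would violate (1). Symmetrically, $\sigma(x,r)\le0$ implies $x'\sqsupseteq x$. So the preorder is complete, and $\sigma(x,r)$ is $1$, $0$ or $-1$ according as $x$ is above, equivalent to or below $x'$.

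In particular, its strict upper and lower sets are open and nonempty. A complete preorder on a connected subset of Euclidean space with open strict upper and lower sets is represented by a continuous real function $\theta$ (Debreu, 1959, §4.6). Here the image of $\theta$ is an interval without endpoints, which we rescale to $\mathbb R$. Now apply (F2). ∎

**Lemma 3 (Intersections).** *If $S$ and $S'$ are separable and $S\cup S'\ne D$, then $S\cap S'$ is separable.*

*Proof.* The claim is trivial unless the sets cross. Let $x,q,r,t$ be the coordinates in $S\cap S'$, in $S\setminus S'$, in $S'\setminus S$, and in the rest of $D$. Then
$$\sigma=\operatorname{sign}\bigl(u(x,q)+v(r,t)\bigr)=\operatorname{sign}\bigl(u'(x,r)+v'(q,t)\bigr).$$
Given $x',q,r$, there is a $t$ with $\sigma(x',q,r,t)=0$. For any such $t$ and any $x$,
$$\operatorname{sign}\bigl(u(x,q)-u(x',q)\bigr)=\sigma(x,q,r,t)=\operatorname{sign}\bigl(u'(x,r)-u'(x',r)\bigr).$$
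So this sign depends on neither $q$ nor $r$. Fix $q_0$ and apply (F2) to $\theta=u(\cdot,q_0)$, which is onto by (F1). ∎

**Lemma 4 (Stars).** *Let $P,W,B_1,\dots,B_m$ partition $D$, with $m\ge2$. If $P$ and all the sets $P\cup B_i$ are separable, then $\sigma$ is additive over this partition.*

*Proof.* Denote the coordinates in $P$, $B_i$ and $W$ by $x$, $q_i$ and $r$. Write $\sigma=\operatorname{sign}(\theta(x)+v(q_1,\dots,q_m,r))$, and regard $\sigma$ as a function of $t=\theta(x)$ in place of $x$.

Let $u_i(x,q_i)$ be the term for $P\cup B_i$ in its own representation. Solving in $r$ shows that
$$\operatorname{sign}\bigl(u_i(x,q_i)-u_i(x',q_i)\bigr)=\operatorname{sign}\bigl(\theta(x)-\theta(x')\bigr).$$
With (F1), this gives $u_i(x,q_i)=U_{i,q_i}(\theta(x))$ for an increasing homeomorphism $U_{i,q_i}$ of $\mathbb R$. Fix base points $q_i^0$ and let $L_{i,q_i}=U_{i,q_i^0}^{-1}\circ U_{i,q_i}$. These maps have three properties.

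* Replacing $(t,q_i)$ by $(L_{i,q_i}(t),q_i^0)$ leaves $u_i$, and hence $\sigma$, unchanged.
* For fixed $i$ and $t$, the value $L_{i,q_i}(t)$ ranges over all of $\mathbb R$, by (F1).
* For $i\ne l$, the maps $L_{i,q_i}$ and $L_{l,q_l}$ commute. Indeed, solve in $r$ to make $\sigma=0$, and perform the two replacements in either order. Both results are zeros of $\sigma$ with the same other coordinates, and such a zero is unique in $t$.

Let $\Gamma$ be the group generated by the maps $L_{1,q_1}$. It acts transitively. Since it commutes with the transitive family $L_{2,q_2}$, only its identity has a fixed point. Hölder's theorem (Navas, 2011, §2.2.4) says that such a freely acting group of increasing homeomorphisms admits an injective homomorphism $\chi:\Gamma\to(\mathbb R,+)$ with $\chi(g)<\chi(g')$ exactly when $g(0)<g'(0)$.

Define $h(g(0))=\chi(g)$. Then $h:\mathbb R\to\mathbb R$ is strictly increasing and $h(g(t))=h(t)+\chi(g)$. Its image is an uncountable subgroup, hence dense, so $h$ is a homeomorphism. After replacing $\theta$ by $h\circ\theta$ and $v$ by $-h(-v)$, we may assume that $\Gamma$ is the group of all translations.

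Every $L_{i,q_i}$ now commutes with all translations, so $L_{i,q_i}(t)=t+\alpha_i(q_i)$. The function $\alpha_i(q_i)=L_{i,q_i}(0)$ is continuous and onto. Performing all $m$ replacements gives
$$\sigma=\operatorname{sign}\Bigl(\theta(x)+\sum_i\alpha_i(q_i)+v(q_1^0,\dots,q_m^0,r)\Bigr),$$
and the last term is onto by (F1). ∎

By Lemmas 3 and 4, two crossing separable sets make $\sigma$ additive over their four parts. In particular, their symmetric difference is separable.

**Lemma 5 (Full additivity).** *We have $\sigma_{ab}=\operatorname{sign}H_{ab}$, where $H_{ab}(z)=\sum_{j\in D_{ab}}h_j^{ab}(z_j)$. Each $h_j^{ab}$ is continuous, tends to $+\infty$ at $c_j(a)$, and tends to $-\infty$ at $c_j(b)$.*

*Proof.* Take the splits from (R2), which are separable by Lemma 2. The first two give additivity over four blocks. Suppose that $\sigma$ is additive over the partition $\mathcal B$ generated by the splits so far, and let $S$ be the next split. We show that $\sigma$ is additive over the refinement $\mathcal B'$ of $\mathcal B$ by $S$. We may assume that $\mathcal B'\ne\mathcal B$.

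Call two blocks of $\mathcal B'$ *linked* if their union is separable. Let $I$ and $J$ be the sets of blocks of $\mathcal B$ that meet $S$ and $D\setminus S$, respectively. Since $S$ crosses a union of blocks, $|I|,|J|\ge2$.

For distinct $B,C\in I$, Lemma 3 shows that $B\cap S$ and $C\cap S$ are linked, unless $J=\{B,C\}$. In that exceptional case $I=\mathcal B$ has at least four members, and at most one link among their pieces in $S$ is missing. So the blocks of $\mathcal B'$ inside $S$ are connected by links. The same holds inside $D\setminus S$. Some block of $\mathcal B$ is cut by $S$, and its two pieces are linked. Hence the link graph is connected.

Two links that share one block are crossing sets, because there are at least four blocks. Their symmetric difference is therefore a link. So the link graph is complete. Every block is then separable by Lemma 3, and Lemma 4 gives additivity over $\mathcal B'$.

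By (R2), the final partition consists of singletons. For the limits, make the other terms sum to any prescribed real number and apply (∗). ∎

### A.3. Combining the comparisons

We take $H_{ba}=-H_{ab}$. Each $H_{ab}$ may be rescaled by a positive constant, and $\propto$ denotes equality up to such a constant.

**Lemma 6 (Uniqueness).** *Let $F=\sum_jf_j(z_j)$ and $G=\sum_jg_j(z_j)$ be sums over the same two or more coordinates, with each $f_j$ onto $\mathbb R$. If $F$ and $G$ order points in the same way, then $G=\lambda F+\beta$ with $\lambda>0$.*

*Proof.* We have $G=\gamma\circ F$ for a strictly increasing $\gamma$. Varying two coordinates separately gives $\gamma(\alpha+\alpha')+\gamma(0)=\gamma(\alpha)+\gamma(\alpha')$ for all real $\alpha,\alpha'$. Monotone solutions of this equation are affine. ∎

**Lemma 7 (Triples).** *For all distinct $a,b,e$, there are $\lambda,\lambda'>0$ with $H_{ab}=\lambda H_{ae}-\lambda'H_{be}$.*

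*Proof.* First suppose that the triple is its own span. Let $x,r,t$ be the coordinates that single out $a,b,e$, and write
$$H_{ab}=f(x)-g(r),\qquad H_{ae}=\tilde f(x)-h(t),\qquad H_{be}=\tilde g(r)-\tilde h(t).$$
Given $x'$, solve for $r$ and $t$ so that $a\sim b$ and $a\sim e$ at $(x',r,t)$. Then $b\sim e$, and this does not depend on $x'$. By transitivity, $\sigma_{ab}(x,r)=\sigma_{ae}(x,t)$ for all $x$. So $f$ and $\tilde f$ order points in the same way.

By (R1) and Lemma 6, we can rescale $H_{ae}$ and move a constant into $h$ so that $\tilde f=f$. Likewise we can arrange that $\tilde g=g$. For any $t$, choose $x,r$ with $f(x)=g(r)=h(t)$. Then $a\sim b$ and $a\sim e$, so $b\sim e$, which gives $\tilde h(t)=h(t)$. Thus $H_{ab}=H_{ae}-H_{be}$ after the rescaling.

For a general triple, take $w$ from (R3), and a concept $j$ on which $a,b,e$ agree and $w$ differs. The first case expresses each of $H_{ab},H_{ae},H_{be}$ through two of $H_{aw},H_{bw},H_{ew}$. The former do not involve $z_j$, so the $z_j$-terms of the latter are positive multiples of one another, up to constants. Rescale so that these terms agree. Their cancellation then forces
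$$H_{ab}\propto H_{aw}-H_{bw},\qquad H_{ae}\propto H_{aw}-H_{ew},\qquad H_{be}\propto H_{bw}-H_{ew},$$
and the claim follows. ∎

**Lemma 8 (One product head).** *There is a product head $\bar s$ such that $\sigma_{ab}(z)=\operatorname{sign}(\bar s_a(z)-\bar s_b(z))$ whenever $a$ and $b$ are compatible with $z$.*

*Proof.* Fix distinct classes $o,e$. Put $G_o=0$ and $G_y=H_{yo}$ for $y\neq o$. By Lemma 7, we can rescale each $G_y$ with $y\ne o,e$ so that $H_{ye}\propto G_y-G_e$.

Any three of the functions $G_y$, $y\ne o$, are linearly independent. Indeed, two of the three coefficients in a nontrivial relation have the same weak sign and are not both zero. So the relation can be written as $\kappa G_u=\alpha G_v+\alpha'G_{v'}$ with $\alpha>0$ and $\alpha'\ge0$. Take $j$ singling out $v$ from $\{o,u\}$, and let $z_j\to c_j(v)$. Then $G_u$ is constant, $G_v\to+\infty$, and $G_{v'}$ is constant or tends to $+\infty$. This is a contradiction.

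For distinct $a,b\notin\{o,e\}$, Lemma 7 gives
$$H_{ab}=\lambda G_a-\lambda'G_b=\gamma(G_a-G_e)-\gamma'(G_b-G_e)$$
with positive coefficients. Independence makes all four coefficients equal. Hence $H_{ab}\propto G_a-G_b$ for every pair of classes.

If $a$ and $b$ both differ from $o$ on concept $j$, then $G_a-G_b$ does not involve $z_j$. So $G_a$ and $G_b$ have the same $z_j$-term, up to a constant. Therefore
$$G_y(z)=\beta_y+\sum_j\bigl(c_j(y)-c_j(o)\bigr)\phi_j(z_j),$$
where each $\phi_j$ is continuous and, by Lemma 5, tends to $-\infty$ at $0$ and to $+\infty$ at $1$. For a concept that is constant across classes, take $\phi_j=\operatorname{logit}$. Now set $\pi_y=e^{\beta_y}$ and $\rho_j=1/(1+e^{-\phi_j})$. The resulting product head has $\ln(\bar s_a/\bar s_b)=G_a-G_b$. ∎

**Proof of Theorem 1.** A product head gives positive scores to the compatible classes and zero to the others, so it is obedient. A correction multiplies the scores of the classes that remain compatible by a common positive factor, so it is safe. Both properties are preserved under equivalence.

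Conversely, let $s$ be obedient and safe, and take $\bar s$ from Lemma 8. Let $z\in Z$ and $a\in A(z)$, and let $b\neq a$ be compatible with $z$. Safety gives $a\in A(z^{\{a,b\}})\subseteq A(z)$. So $\bar s_a(z)\ge\bar s_b(z)$, and equality implies $b\in A(z)$. Hence $A(z)=\arg\max_y\bar s_y(z)$. ∎

## B. Harm on an open set

**Proof of Theorem 2.** Suppose that alternative 2 fails. We first claim that
$$z\in Z,\quad A(z)=\{a\},\quad b\neq a\text{ compatible with }z\quad\Longrightarrow\quad\sigma_{ab}(z)\ge0.\tag{2}$$
Otherwise, move the coordinates of $z$ that equal $0$ or $1$ slightly into $(0,1)$. This preserves both $A(z)=\{a\}$ and the vector $z^{\{a,b\}}$, at which $s_a<s_b$. The strict inequalities involved persist on a neighborhood. That gives alternative 2, with $J$ the complement of $D_{ab}$.

Next we recover the conclusion of Lemma 1. Suppose that $T=\{a,b,w\}$ is its own span and that $a\succeq b\succeq w\succ a$ at some $z\in(0,1)^k$. Strict comparisons survive small moves. Move a concept that singles out $a$ slightly toward $c(a)$, and then one that singles out $b$ slightly toward $c(b)$. By responsiveness, now $a\succ b\succ w\succ a$.

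Choose $u\in A(z^T)$, and move a concept that singles out $u$ slightly toward $c(u)$. Then $A(z^T)=\{u\}$ and the cycle persists, which contradicts (2). So transitivity holds, and Lemma 8 supplies a product head $\bar s$.

Suppose that $A(z)=\{a\}$. By (2), $a\in\bar A(z)$. If another class $b$ were in $\bar A(z)$, then $\sigma_{ab}(z)=0$. A small move of a concept in $D_{ab}$ toward $c(b)$ would give $\sigma_{ab}=-1$ while keeping $A=\{a\}$, contrary to (2). So $\bar A(z)=\{a\}$.

Conversely, suppose that $\bar A(z)=\{a\}$ but $A(z)\ne\{a\}$. We work within the open face of the cube that contains $z$. By responsiveness and continuity, there is a nonempty relatively open set on which $\bar A=\{a\}$ and $a\notin A$. For each pair of classes, the set where both are in $A$ is closed and, by responsiveness, has empty interior. So some point of our open set has a unique top class, and that class is not $a$. This contradicts the previous paragraph. ∎

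## C. Richness of random tables

**Proof of Proposition 1.** We bound four bad events.

*Few concepts single out a class.* For given $a,b,w$, the number that single out $a$ is $\mathrm{Bin}(k,1/4)$. The probability that this is at most $2$ for some triple is at most
$$\tfrac12n^3\,(1+k/3+k^2/18)\,(3/4)^k\le n^3k^2(3/4)^k.$$
Outside this event, (R1) holds and every $|D_{ab}|\ge6$.

*A pair has many non-witnesses.* Fix $a,b$, and let $M$ count the other classes that are not witnesses. If $w_1\ne w_2$ are both counted, there are classes $v_i\notin\{a,b,w_i\}$ in the span of $\{a,b,w_i\}$, for $i=1,2$. A single column is consistent with both memberships with probability

* $25/32$ if $v_1,v_2,w_1,w_2$ are distinct,
* $13/16$ if $v_1=v_2$, and
* $3/4$ in the remaining cases.

Hence $\mathbb E[M(M-1)]\le(n-2)(n-3)\,\xi$, where $\xi=n^2(25/32)^k+n(13/16)^k$. Markov's inequality gives $\Pr(M\ge n/4)\le16\xi$. Summing over pairs gives at most $8n^2\xi$.

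*A triple has a large span.* Two given further classes both lie in the span of a triple with probability $(13/16)^k$. By the same moment bound, the span has more than $n/4$ members with probability at most $n^2(13/16)^k/(n/4-4)^2\le25(13/16)^k$. Summing over triples gives at most $5n^3(13/16)^k$.

Outside the last two events, the span of a triple and the non-witnesses of its three pairs total fewer than $n$ classes. So (R3) holds.

*The splits are insufficient.* Condition on rows $a,b$ and on the columns outside $D_{ab}$. This determines the witnesses, and their splits are independent uniform subsets of $D_{ab}$. We may assume that $|D_{ab}|\ge6$ and that there are $m\ge0.7n$ witnesses.

Fix distinct $i,j\in D_{ab}$, and examine the witnesses in order. First wait for a split with at least three concepts on each side. Each trial succeeds with probability at least $20/64$. Then wait for a split that crosses this one and separates $i$ from $j$. Each trial succeeds with probability at least $\frac12(\frac34)^2$. Both bounds exceed $1/4$, so the procedure fails with probability at most
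$$\Pr\bigl(\mathrm{Bin}(m,1/4)\le1\bigr)=(1+m/3)(3/4)^m\le ne^{-n/5}.$$
The first split does not depend on $i,j$, so success for all $i,j$ gives (R2) for this pair. Summing over $a,b,i,j$ gives at most $n^3k^2e^{-n/5}$.

Adding the four bounds proves the formula. At $n=200$ and $k=112$, its three terms are below $0.013$, $0.009$ and $0.002$. The asymptotic claim follows by substitution. ∎

## D. Bayes-optimal heads

We first prove Proposition 2 and three lemmas, and then deduce Theorem 3. Let $q_j(y,z)=1-|z_j-c_j(y)|$, and define
$$V_y(z)=\prod_j\min\{1,\ n\,q_j(y,z)\}\in[0,1].$$
This factor is positive exactly when $y$ is compatible with $z$. If $y^*$ maximizes $p$, then $q_j(y^*,\mu(p))\ge p_{y^*}\ge1/n$, so $V_{y^*}(\mu(p))=1$.

**Proof of Proposition 2.** Take $s_y(z)=V_y(z)\exp(-\sum_j\omega_j|z_j-c_j(y)|)$. Its $j$-th factor depends only on $z_j$ and $c_j(y)$. Normalizing the two possible factors to sum to one turns $s$ into an equivalent product head.

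We have $\sum_j\omega_j|\mu_j(p)-c_j(y)|=\sum_vp_v\,d_\omega(v,y)$. So for $\hat y\in A(\mu(p))$, the inequality $s_{\hat y}\ge s_{y^*}$ gives
$$d_-(1-p_{\hat y})\le\sum_vp_v\,d_\omega(v,\hat y)\le\sum_vp_v\,d_\omega(v,y^*)\le d_+(1-p_{y^*}).\qquad∎$$

**Lemma 9 (Without safety).** *If the rows are affinely independent, some obedient head is Bayes-optimal. Otherwise no head is Bayes-optimal.*

*Proof.* In the first case, there are affine functions $\ell_y$ with $\ell_y(\mu(p))=p_y$, and $s_y=V_ye^{\ell_y}$ works. In the second, take $\delta\ne0$ with $\sum_y\delta_y=0$ and $\sum_y\delta_yc(y)=0$. Adding $\pm\varepsilon\delta$ to the uniform distribution gives two posteriors with the same $\mu$ and disjoint sets of maximizers. ∎

**Lemma 10 (With safety).** *Let $n\geq4$. If some product head is Bayes-optimal, then there are a class $o$ and a nonzero $\omega\in\mathbb R^k$ such that $d_\omega(a,b)$ takes a single value over all distinct $a,b\ne o$.*

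*Proof.* Discard the constant columns, giving them weight zero. For $p$ with positive entries, the head maximizes
$$\Lambda_y(p)=\ln\pi_y+\sum_jc_j(y)\,\phi_j(\mu_j(p)),\qquad\phi_j=\operatorname{logit}\circ\rho_j.$$
If $a$ and $b$ both maximize $p$, a small perturbation makes either one the unique maximizer. So $\Lambda_a(p)=\Lambda_b(p)$ by continuity. Since $\phi_j$ need not be differentiable, we smooth this identity before differentiating it.

Fix $o$. For $\tau\in(0,1/n)$, let $p^\tau$ give mass $\tau$ to $o$ and equal masses to the other classes. Then $\mu_j(p^\tau)$ is affine in $\tau$, with slope $\gamma_j\ne0$. For a smooth function $\kappa$ with compact support in $(0,1/n)$, let
$$\Phi_j(h)=\int\kappa(\tau)\,\phi_j(\mu_j(p^\tau)+h)\,d\tau.$$
A change of variables shows that $\Phi_j$ is smooth near $0$. Define
$$\omega_j=\Phi_j'(0)=-\gamma_j^{-1}\int\kappa'(\tau)\,\phi_j(\mu_j(p^\tau))\,d\tau.$$

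Let $a,b,v\ne o$ be distinct. In $p^\tau$, move a small mass $\varepsilon\ge0$ from $v$ to each of $a$ and $b$. Both $a$ and $b$ remain maximizers. Integrating $\Lambda_a=\Lambda_b$ against $\kappa$ and differentiating at $\varepsilon=0$ gives
$$0=\sum_j\omega_j\bigl(c_j(a)-c_j(b)\bigr)\bigl(c_j(a)+c_j(b)-2c_j(v)\bigr)=d_\omega(a,v)-d_\omega(b,v).$$
So $d_\omega$ is constant on the pairs that avoid $o$.

It remains to find $o$ and $\kappa$ with $\omega\ne0$. If there were none, then $\phi_j(\mu_j(p^\tau))$ would be constant in $\tau$ for every $j$ and $o$. As $\tau\uparrow1/n$, the value $\mu_j(p^\tau)$ approaches the mean of column $j$. It does so from below if $c_j(o)=1$ and from above if $c_j(o)=0$. So each $\phi_j$ would be constant near its column mean, and $A(\mu(p))$ would be constant for $p$ near uniform. This contradicts Bayes-optimality. ∎

For $u\in\{0,1\}^m$, define the *cut vector* $\operatorname{cut}(u)=(|u_a-u_b|)_{a<b}\in\mathbb R^{\binom m2}$. Then $d_\omega$ is the combination, with coefficients $\omega$, of the cut vectors of the columns. The next estimate is of a known kind (compare Abbe et al., 2015; Baldi & Vershynin, 2019), and we include a short proof.

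**Lemma 11 (Random cut vectors).** *If $L\subseteq\mathbb R^{\binom m2}$ is a subspace of codimension $r\ge1$ and $u$ is uniform, then $\Pr(\operatorname{cut}(u)\in L)\le(3/4)^{\lceil r/(2m)\rceil}$.*

*Proof.* The linear forms that vanish on $L$ give an $r$-dimensional space of polynomials $\sum_{a<b}\lambda_{ab}(u_a+u_b-2u_au_b)$. All of them vanish on $E=\{u:\operatorname{cut}(u)\in L\}$. In graded lexicographic order, this space has a basis with $r$ distinct leading monomials $u_au_b$. Viewed as edges on $m$ vertices, these contain a matching of size $\nu\ge r/(2m)$.

On $E$, any multilinear monomial divisible by a matching monomial is a combination of smaller multilinear monomials. To see this, multiply the corresponding basis polynomial by the cofactor and use $u_a^2=u_a$. So the functions on $E$ are spanned by the $2^m(3/4)^\nu$ multilinear monomials divisible by no matching monomial. Hence $|E|\le2^m(3/4)^\nu$. ∎

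**Proof of Theorem 3.** In each part we reveal the columns one at a time, and call a column *wasted* if it fails to enlarge the linear span under consideration.

*Part 1.* The rows are affinely independent exactly when the columns and the all-ones vector span $\mathbb R^n$. This is impossible for $k<n-1$. A subspace of codimension $r$ contains at most $2^{n-r}$ binary vectors. So the expected number of columns wasted before the span is full is at most $\sum_{r\geq1}(2^r-1)^{-1}<2$. Apply Markov's inequality and Lemma 9.

*Part 2.* By Part 1 we may assume that $k\ge n-1$. The table is then rich with high probability, by Proposition 1. Suppose that an obedient safe head is Bayes-optimal. By Theorem 1 and Lemma 10, after deleting some row $o$, the $k$ cut vectors and the all-ones vector are linearly dependent.

Fix $o$ and build up their span, starting from the all-ones vector. Before each column is added, the span has codimension at least $\binom{n-1}2-k\ge24\,n\ln n$. By Lemma 11, that column is wasted with probability at most $(3/4)^{12\ln n}\le n^{-3.4}$. A union bound over $o$ and over the columns gives $nk\,n^{-3.4}\to0$.

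*Part 3.* Consider the span of the cut vectors on all $n$ classes. By Lemma 11, the expected number of columns wasted before it is full is at most
$$\sum_{r\ge1}4\,(3/4)^{\lceil r/(2n)\rceil}=24n.$$
By Markov's inequality, $\binom n2+n\ln n$ columns span the whole space with high probability. Then some $\omega\in\mathbb R^k$ has $d_\omega(a,b)=1$ for all $a\ne b$. Proposition 2 gives a Bayes-optimal product head, and product heads are obedient and safe on every table. ∎

## E. The role of the assumptions

**Without obedience.** Take a rich table. After reordering and complementing columns, both patterns $000$ and $111$ occur on the first three concepts. Call the classes with these patterns *pure* and the others *mixed*. With $K=100k$, let
$$s_y^0(z)=-K\sum_{j\le3}|z_j-c_j(y)|-\sum_{j>3}|z_j-c_j(y)|-\tfrac K2\,\mathbf 1[y\text{ is mixed}].$$
Obtain $s$ by adding $\eta(z_1,z_2,z_3)$ to the scores of the $111$ classes. Here $\eta$ is continuous, $|\eta|\le1$, and $\eta$ vanishes outside $Q=[0.45,0.55]^3$. Then $A(c(y))=\{y\}$ for every $y$.

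This head is safe. Under $s^0$, a correction never decreases the margin of the true class over any rival. That settles the case $(z_1,z_2,z_3)\notin Q$, since corrections cannot lead into $Q$. Inside $Q$, pure classes lead mixed ones under $s^0$ by at least $0.2K-k>2$, so only pure classes matter. A correction changes the contribution of $\eta$ to their margin only if it concerns a concept $j\le3$ and the rival has the opposite pattern. In that case the margin gains at least $0.9K-1>0$.

Now fix $z_4,\dots,z_k$ generically, so that there is a unique best $111$ class $a$ and a unique best $000$ class $b$. Under $s^0$, they tie when $z_1+z_2+z_3=3t$, for some $t$ with $|t-\frac12|\le1/600$. Choose $\eta$ positive at the three even permutations of $(t-0.01,\,t,\,t+0.01)$ and negative at the three odd ones. Then $a$ wins at the even points and $b$ wins at the odd points. But a sum of functions of single coordinates has the same total over both sets of points. So no additive scores produce these decisions.

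**Without richness.** Take a rich table and add a concept $0$ that duplicates a nonconstant concept $1$. Multiply the plain product scores by $\exp(c_1(y)z_0z_1)$. The head is obedient. It is also safe, because a correction still rescales all the classes that remain compatible by a common factor.

For classes with $c_1(a)=1$ and $c_1(b)=0$, we have $\sigma_{ab}=\operatorname{sign}(F+R)$. Here $F=\operatorname{logit}z_0+\operatorname{logit}z_1+z_0z_1$, and $R$ is a signed sum of at least two other logits. An equivalent product head would give $\sigma_{ab}=\operatorname{sign}(\phi_0(z_0)+\phi_1(z_1)+\tilde R)$ with $\tilde R$ additive. Then $R$ and $\tilde R$ would order points in the same way, so they would be affinely related by Lemma 6. Comparing zeros, $F$ would be an affine function of $\phi_0(z_0)+\phi_1(z_1)$. This is impossible, since the mixed partial derivative of $F$ equals $1$.
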